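\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\J}{\mathbb J}
\newcommand{\vA}{\mathbf A}
\newcommand{\vu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\vf}{\mathbf f}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ang}{ang}

\begin{document}

\title[The second-order term in matrix selection]{The Second-Order Term in Matrix Selection with a Fixed Number of Columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

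\begin{abstract}
Let $\vA$ be an $n\times m$ matrix with orthonormal rows and put $\nu=n(m-n)/m$. For fixed $k$ and $\nu\to\infty$, interlacing polynomials produce $k$ columns whose squared minimum singular value is at least $(n-(h_k+o(1))\sqrt{\nu})/m$, where $h_k$ is the largest root of the $k$th Hermite polynomial. We study how far $h_k$ can be lowered. For $k=3$, where the interlacing bound is an explicit formula of Xu and $h_3=\sqrt3$, we prove that the optimal constant for real matrices is $\sqrt2$. For complex matrices it is $\sqrt3$. More generally, $h_k$ can be lowered exactly when $k\ge3$ in the real case and exactly when $k\geq4$ in the complex case. On the other hand, real frames built from expanders of large girth show that the ratio of the optimal constant to $h_k$ tends to $1$ as $k\to\infty$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem setup}
Let $\F$ be $\R$ or $\C$, and let $n<m$. Given $\vA\in\F^{n\times m}$ and a set $S\subset[m]:=\{1,\dots,m\}$ with $\#S=k$, write $\vA_S$ for the matrix of columns indexed by $S$, and $\smin(\vA_S)$ for its $\min\{k,n\}$-th largest singular value. Set
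\[
\tau_\F(m,n,k):=\min_{\vA\vA^*=\I_n}\ \max_{\#S=k}\ \smin(\vA_S)^2 .
\]
Any $\vA$ of rank $n$ factors as $(\vA\vA^*)^{1/2}Y$ with $YY^*=\I_n$, and then $\smin(\vA_S)\ge\smin(\vA)\smin(Y_S)$. So $\tau_\F(m,n,k)$ is the largest $\tau$ such that every $\vA\in\F^{n\times m}$ of rank $n$ has $k$ columns with $\smin(\vA_S)^2\ge\tau\,\smin(\vA)^2$.

Suppose that $k\le n$ and $\vA\vA^*=\I_n$. The average of $\det(x\I_k-\vA_S^*\vA_S)$ over all $S$ of size $k$ is a multiple of $\partial_x^{m-k}\,x^{m-n}(x-1)^n$. Denote its smallest root by $\lambda_{m,n,k}$. Marcus, Spielman and Srivastava \cite[Section 5]{MSS} proved the \emph{interlacing bound}
\begin{equation}\label{eq:inter}
\tau_\R(m,n,k)\ge\lambda_{m,n,k};
\end{equation}
see also \cite{Rav} for Hermitian matrices. The bounds of Xu \cite{Xu} for $k\le n$ come from estimating this root, and for $k=2,3$ from computing it. In particular, \cite[Theorem 1.2]{Xu} gives the constant
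\begin{equation}\label{eq:xu}
\lambda_{m,n,3}=\frac nm+\frac2m\sqrt{\frac{n(m-n)}{m-1}}\,
\cos\left(\frac13\arccos\left(\frac{m-2n}{m-2}\sqrt{\frac{m-1}{n(m-n)}}\right)+\frac{2\pi}3\right).
\end{equation}

Throughout the paper,
\[
\nu:=\frac{n(m-n)}{m},
\]
so that $\nu\to\infty$ if and only if both $n$ and $m-n$ tend to infinity. Let $H_k:=(x-\partial_x)^k1$ be the $k$th Hermite polynomial and let $h_k$ be its largest root. Thus $h_2=1$, $h_3=\sqrt3$ and $h_k<2\sqrt k$. For fixed $k$ we have (Lemma \ref{le:hermite})
\begin{equation}\label{eq:hermite}
\lambda_{m,n,k}=\frac{n-(h_k+o(1))\sqrt\nu}{m}\qquad\text{as }\nu\to\infty .
\end{equation}
The leading term $n/m$ is optimal, because all columns may have squared norm $n/m$. The room for improvement therefore begins with the second term.

\begin{problem}\label{pr:1}
For a fixed integer $k\ge2$, compare
\[
c_k^\F:=\limsup_{\nu\to\infty}\frac{n-m\,\tau_\F(m,n,k)}{\sqrt\nu}
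\]
with $h_k$. In other words, find the least $c$ such that $\tau_\F(m,n,k)\ge(n-(c+o(1))\sqrt\nu)/m$ whenever $\nu\to\infty$.
\end{problem}

\subsection{Our contribution}
We first solve Problem \ref{pr:1} for three real columns, where \eqref{eq:xu} gives the constant $\sqrt3$. We normalize an \emph{equiangular tight frame} so that its Gram matrix is an orthogonal projection. The diagonal entries of that matrix are equal, and its off-diagonal entries have equal moduli.

\begin{theorem}\label{th:three}
For every $\epsilon>0$ there is $n_0$ with the following property. If $\vA\in\R^{n\times m}$ has rank $n$ and $\min\{n,m-n\}\ge n_0$, then some $S_0\subset[m]$ of size $3$ satisfies
\begin{equation}\label{eq:three}
\smin(\vA_{S_0})^2\ge\frac{n-(\sqrt2+\epsilon)\sqrt\nu}{m}\,\smin(\vA)^2 .
\end{equation}
Conversely, if $m>n\ge4$ are even and there is an equiangular tight frame of $m/2$ vectors in $\R^{n/2}$, then
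\begin{equation}\label{eq:threeup}
\tau_\R(m,n,3)\le\frac1m\left(n-\sqrt{\frac{2n(m-n)}{m-2}}\right).
\end{equation}
This applies to infinitely many pairs with $m=2n$, and hence $c_3^\R=\sqrt2$.
\end{theorem}

The next theorem decides, for every fixed $k$, whether the second term of the interlacing bound is optimal. It also shows that \eqref{eq:three} fails for complex matrices.

\begin{theorem}\label{th:strict}
Let $k\ge2$. Then $c_k^\R\le c_k^\C\le h_k$, and
\[
c_k^\R=h_k\iff k=2,\qquad\qquad c_k^\C=h_k\iff k\in\{2,3\}.
\]
\end{theorem}

The values $c_2^\R=1$ and $c_3^\R=\sqrt2$ suggest the formula $c_k^\R=\sqrt{k-1}$, which is what a direct sum of $k-1$ equiangular tight frames gives. The following result shows that this formula is wrong for large $k$, and that the possible relative improvement of $h_k$ tends to zero.

\begin{theorem}\label{th:large}
For every $\epsilon>0$ there is $k_0$ such that $c_k^\R\ge(2-\epsilon)\sqrt k$ for all $k\ge k_0$. Consequently, $c_k^\F/h_k\to1$ as $k\to\infty$, for both fields.
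\end{theorem}

The proof of \eqref{eq:three} extends beyond frames and gives the following statement. Here $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm.

\begin{coro}\label{co:mantel}
For every $\epsilon>0$ there is $K$ such that each nonzero real symmetric matrix $M$ with
\[
\tr M\ge K\|M\|\quad\text{and}\quad\tr M\ge(\sqrt2+\epsilon)\|M\|_F
\]
has a positive definite $3\times3$ principal submatrix.
\end{coro}

This is a matrix analogue of Mantel's theorem. Indeed, if $M$ has unit diagonal and entries in $\{0,\pm1\}$, its positive definite $3\times3$ principal submatrices are the triangles in the graph of its zero entries. The first hypothesis cannot be dropped: for unit diagonal and all other entries equal to $-1/2$, the ratio $\tr M/\|M\|_F$ tends to $2$.

\begin{remark}
There are asymptotically extremal examples for Theorem \ref{th:three} that are not direct sums. Let $q$ be a power of $3$ and choose $q/3$ parallel classes in an affine plane of order $q$. For each class, project onto the functions of mean zero that are constant on its lines. These projections are mutually orthogonal. Their sum $G$ has order $m=q^2$, rank $n=q(q-1)/3$, constant diagonal, and off-diagonal entries $2/(3q)$ and $-1/(3q)$. For $t=(n-2q/3)/m$, the matrix $\frac{3q}{2}(G-t\I_m)$ has unit diagonal and off-diagonal entries $1$ and $-1/2$. None of its $3\times3$ principal submatrices is positive definite, so $\tau_\R(m,n,3)\le t$ for $q\geq 9$. Finally, $2q/3\sim\sqrt{2\nu}$ as $q\to\infty$.
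\end{remark}

\begin{remark}
The theorems also apply when $k$ columns are deleted. If $\vA\vA^*=\I_n$ and $\#S=k\le m-n$, then $\smin(\vA_{[m]\setminus S})^2=1-\|\vA_S\|^2$. This is the least eigenvalue of the principal submatrix of the projection $\I_m-\vA^*\vA$ indexed by $S$. Hence $\tau_\F(m,n,m-k)=\tau_\F(m,m-n,k)$.
\end{remark}

\begin{remark}
The upper estimates for $c_k^\F$ use compactness, and we give no explicit value of $n_0$. The examples cover infinite families of pairs $(m,n)$, not all pairs. We do not determine $c_k^\F$ for any single $k\ge4$.
\end{remark}

\subsection{Related work}
We arrange the comparison by the range of $k$.

{\bf The case where $k$ is fixed.}
To our knowledge, \eqref{eq:inter} was the best available lower bound for fixed $k$ and large $\nu$. For $k=2$ it is attained by equiangular tight frames; compare \cite[Theorem 2.3]{ABDLR}. For larger $k$, the closest results concern exact rigidity. Bodmann and Paulsen \cite{BP} showed that real $3$-uniform frames, in which all triples of columns have the same spectral norm, are trivial. Hoffman and Solazzo \cite{HS} obtained nontrivial complex ones from skew conference matrices, and these are the frames behind $c_3^\C\ge\sqrt3$. Blekherman, Dey, Shu and Sun \cite[Theorem 2.3]{BDSS} classified, for $2<k<m-1$, the invertible real symmetric $m\times m$ matrices whose $k\times k$ principal submatrices are all positive semidefinite and singular. Such results describe cases of equality. They give no gap of order $\sqrt\nu/m$, which is what Theorems \ref{th:three} and \ref{th:strict} provide.

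{\bf The case where $k<n$ grows with $n$.}
The explicit estimate in \cite[Theorem 5.1]{MSS} is $(\sqrt{n(m-k)}-\sqrt{k(m-n)})^2/m^2$. In the notation of Problem \ref{pr:1}, its constant is $2\sqrt k$. It is noted in \cite[Section 1]{MSS} that Gaussian matrices show asymptotic sharpness when $k$ is proportional to $n$ and $m\gg n$. In Theorem \ref{th:large}, by contrast, $n$ tends to infinity before $k$ does, and the frames are structured.

{\bf The case where $k\ge n$.}
For $k=n$, Xu \cite{Xu} refined the bound of Hong and Pan \cite{HP}. The conjectured inequality $\tau_\R(m,n,n)\ge1/m$ has been proved for $n=2$ \cite{SP} and for $m\le7$ \cite{ABDLR}. Bounds for $k>n$ are surveyed in \cite{KO}, and an obstruction of Alon--Boppana type for that range appears in \cite[Appendix C]{NST}. Apart from the deletion of a fixed number of columns, we do not treat these cases.

\section{Interlacing and exchangeable arrays}

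A real polynomial is \emph{real-rooted} if it has no nonreal root. Let $f$ and $g$ be real-rooted, with roots $\beta_1\le\dots\le\beta_{d+1}$ and $\alpha_1\le\dots\le\alpha_d$ respectively. Then $g$ \emph{interlaces} $f$ if $\beta_i\le\alpha_i\le\beta_{i+1}$ for all $i$. By Obreschkoff's theorem (see \cite{Ded}), this holds if and only if all nonzero real linear combinations of $f$ and $g$ are real-rooted.

Put $Tp:=xp-p'$, so that $H_j=T^j1$. We use the classical facts that $H_j'=jH_{j-1}$ and $h_1<h_2<\cdots$. The next two lemmas are also classical, and we include their short proofs.

\begin{lemma}\label{le:T}
If $p\ne0$ is real-rooted, then so is $Tp$, and $p$ interlaces $Tp$. If $g$ interlaces $f$, then $Tg$ interlaces $Tf$.
\end{lemma}

\begin{proof}
We have $Tp=-e^{x^2/2}(e^{-x^2/2}p)'$, and $e^{-x^2/2}p$ vanishes at $\pm\infty$. Rolle's theorem gives the first assertion. The second follows from the first, the linearity of $T$ and Obreschkoff's theorem.
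\end{proof}

\begin{lemma}\label{le:hermite}
The expansion \eqref{eq:hermite} holds for every fixed $k$.
\end{lemma}

\begin{proof}
Let $\vA\vA^*=\I_n$ and $B:=\nu^{-1/2}(\vA^*\vA-\frac nm\I_m)$. Then $\tr B=0$, $\tr B^2=1$ and $\|B\|\le\nu^{-1/2}$, so $\tr B^j\to0$ for $j\ge3$. Let $e_j$ be the sum of the principal minors of $B$ of order $j$. By Newton's identities, $\sum_je_jz^j\to e^{-z^2/2}$ coefficientwise. The average characteristic polynomial of the $k\times k$ principal submatrices of $mB$ is therefore
\[
\sum_{j=0}^k(-1)^j\binom kj\frac{m^je_j}{\binom mj}\,x^{k-j}
\ \longrightarrow\ \sum_{0\le i\le k/2}\frac{(-1)^i\,k!}{2^i\,i!\,(k-2i)!}\,x^{k-2i}=H_k(x).
\]
Its smallest root is $(m\lambda_{m,n,k}-n)/\sqrt\nu$, and this tends to $-h_k$.
\end{proof}

We record the small submatrices of a sequence of worst-case frames in one random matrix, as is done for graph limits \cite{DJ}. For an infinite matrix $Z=(Z_{ab})_{a,b\ge1}$, let $Z^{(j)}$ be its leading $j\times j$ block and let $\vu_j:=(Z_{1,j+1},\dots,Z_{j,j+1})^\top$.

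\begin{definition}\label{de:array}
Let $k\ge2$ and $0<h<\infty$. A \emph{$(k,h)$-array over $\F$} is a random infinite Hermitian matrix $Z$ over $\F$, with zero diagonal and square-integrable entries, such that:
\begin{itemize}
\item[(a)] the law of $Z$ is invariant under any finite permutation applied to both rows and columns;
\item[(b)] $\E[\vu_j\vu_j^*\mid Z^{(j)}]\preceq\I_j$ almost surely, for every $j\ge1$;
\item[(c)] almost surely, $h\I_k+Z^{(k)}$ is not positive definite.
\end{itemize}
\end{definition}

\begin{lemma}\label{le:limit}
Let $M_1,M_2,\dots$ be Hermitian matrices over $\F$, none of which has a positive definite $k\times k$ principal submatrix. Assume that $0<h<\infty$ and
\[
\|M_r\|\le1,\qquad\tr M_r\to\infty,\qquad\liminf_{r\to\infty}\frac{\tr M_r}{\|M_r\|_F}\ge h.
\]
Then a $(k,h)$-array over $\F$ exists.
\end{lemma}

\begin{proof}
We suppress the index $r$. Put $L:=\tr M$ and
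\[
\beta:=\max\{h^{-2},\|M\|_F^2/L^2\}+1/L,
\]
so that $\beta\to h^{-2}$. Keep only the indices $i$ with $w_i:=M_{ii}>0$, and set $U_{ij}:=M_{ij}/\sqrt{w_iw_j}$.

We choose weights in the manner of Motzkin and Straus \cite{MS}. Let $x$ maximize
\[
F(x):=\beta\Big(\sum_ix_i\Big)^2-\sum_{i,j}x_ix_j|U_{ij}|^2
\]
subject to $0\le x_i\le w_i$, and put $X:=\sum_ix_i$. Since $\sum_iw_i\ge L$,
\[
\beta X^2\ge F(x)\ge F(w)\ge\beta L^2-\|M\|_F^2\ge L .
\]
Hence $X\to\infty$. Let $\mu_i:=x_i/X$ and $\Gamma_{ij}:=\sum_l\mu_lU_{il}U_{lj}$. If $x_i>0$, maximality gives $\partial_iF(x)\ge0$, that is,
\begin{equation}\label{eq:diag}
\Gamma_{ii}\le\beta\qquad\text{whenever }\mu_i>0 .
\end{equation}
The matrix $N:=(\sqrt{\mu_i\mu_j}\,U_{ij})$ arises from a principal submatrix of $M/X$ by multiplying on both sides by $\operatorname{diag}(\sqrt{x_i/w_i})$. Thus $\|N\|\le1/X$, while $\|N\|_F^2\le\beta$ by \eqref{eq:diag}. Consequently,
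\begin{equation}\label{eq:off}
\sum_{i,j}\mu_i\mu_j|\Gamma_{ij}|^2=\|N^2\|_F^2\le\beta/X^2\longrightarrow0 .
\end{equation}

Draw $i_1,i_2,\dots$ independently from $\mu$. Put $\tilde Z_{aa}:=0$ and $\tilde Z_{ab}:=\beta^{-1/2}U_{i_ai_b}$ for $a\ne b$. Then $\E|\tilde Z_{ab}|^2\le1$, so the laws of these arrays are tight in the product topology. Let $Z$ be a limit in distribution along a subsequence. It inherits (a).

The matrix $\beta^{-1/2}\I_k+\tilde Z^{(k)}$ is singular if an index is repeated. Otherwise it is congruent to a principal submatrix of $M$. In either case the least eigenvalue of $\tilde Z^{(k)}$ is at most $-\beta^{-1/2}$, which gives (c) in the limit.

Given $i_1,\dots,i_j$, the expectation of $\tilde\vu_j\tilde\vu_j^*$ is $(\Gamma_{i_ai_b}/\beta)_{a,b\le j}$. By \eqref{eq:diag} and \eqref{eq:off}, for each $\vv\in\F^j$ and each bounded continuous $f\ge0$,
\[
\E\big[f(\tilde Z^{(j)})\,|\vv^*\tilde\vu_j|^2\big]\le\|\vv\|^2\,\E f(\tilde Z^{(j)})+o(1).
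\]
The integrand on the left is nonnegative and continuous, so Fatou's lemma for weak convergence yields $\E[f(Z^{(j)})|\vv^*\vu_j|^2]\le\|\vv\|^2\,\E f(Z^{(j)})$. This inequality between finite measures extends to all Borel $f\ge0$. Letting $\vv$ run over a countable dense set, we obtain (b).
\end{proof}

\begin{lemma}\label{le:frames}
If $h$ is finite and $0<h\le c_k^\F$, then a $(k,h)$-array over $\F$ exists.
\end{lemma}

\begin{proof}
Write $\tau=\tau_\F(m,n,k)$ and $L=n-m\tau$. Choose pairs $(m,n)$ with $\nu\to\infty$ and $\liminf L/\sqrt\nu\ge h$. Let $\vA$ attain $\tau$, and put $M:=\vA^*\vA-\tau\I_m$. No $k\times k$ principal submatrix of $M$ is positive definite. Also $\|M\|\le1$, $\tr M=L\to\infty$ and $\|M\|_F^2=\nu+L^2/m$. Since $m\to\infty$, Lemma \ref{le:limit} applies.
\end{proof}

\section{Proof of Theorem \ref{th:three}}

The idea is to find two large sets of indices such that every entry between them is almost as small in modulus as the array allows. We then examine how one further index is attached to both sets. For real $p$, put
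\[
\ang(p):=\arccos\min\{|p|,1\}\in[0,\pi/2].
\]
We need three lemmas, which are proved at the end of the section.

\begin{lemma}\label{le:bip}
Let $Z$ satisfy Definition \ref{de:array}(a), and let $\Omega$ be a Borel set with $\mathbb P(Z_{12}\in\Omega)>0$. For every $s\ge1$, with positive probability $Z_{ab}\in\Omega$ for all $1\le a\le s<b\le2s$.
\end{lemma}

\begin{lemma}\label{le:angle}
Let $0<\delta<\theta\le\pi/2$ and $\theta-\delta<d\le\theta$. Let $p,q\in\R$ be such that $\alpha:=\ang(p)$ and $\beta:=\ang(q)$ are at most $\theta$. Assume that
\[
\begin{pmatrix}1&\cos d&p\\ \cos d&1&q\\ p&q&1\end{pmatrix}
\]
is not positive definite. Then $\alpha+\beta\le\pi-\theta+\delta$. If $pq\ge0$, then $\alpha+\beta\le\theta+\delta$.
\end{lemma}

\begin{lemma}\label{le:trig}
Assume that $\alpha_+,\alpha_-,\beta_+,\beta_-\in[0,\pi/2]$ satisfy
\[
2\max\{\alpha_+,\alpha_-\}+\beta_++\beta_-\le\pi,\qquad
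2\max\{\beta_+,\beta_-\}+\alpha_++\alpha_-\le\pi .
\]
Then $\cos\alpha_+\cos\alpha_-+\cos\beta_+\cos\beta_-\ge1$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:three}]
We claim that
\begin{equation}\label{eq:claim}
\text{every $(3,h)$-array over $\R$ has $h\le\sqrt2$.}
\end{equation}
By Lemma \ref{le:frames}, the claim gives $c_3^\R\le\sqrt2$. This implies \eqref{eq:three}, because $\nu\ge\frac12\min\{n,m-n\}$.

Let $Z$ be such an array and put $U_{ab}:=Z_{ab}/h$. Let $\theta$ be the essential supremum of $\ang(U_{12})$. If $\theta=0$, then $h^2\le\E Z_{12}^2\le1$. So assume that $\theta>0$, and fix $\delta\in(0,\theta)$ and $s\ge1$. For some sign $\eta\in\{\pm1\}$, with positive probability $\ang(U_{12})>\theta-\delta$ and $\eta U_{12}\ge0$. By Lemma \ref{le:bip}, the event
\[
\mathcal E:=\{\ang(U_{ab})>\theta-\delta\ \text{ and }\ \eta U_{ab}\ge0\ \text{ for all }a\le s<b\le2s\}
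\]
has positive probability. It depends only on $Z^{(2s)}$. Define
\[
p_a:=U_{a,2s+1}\quad(a\le s),\qquad q_b:=\eta\,U_{b,2s+1}\quad(s<b\le2s).
\]
Almost surely all off-diagonal entries of $U$ have angle at most $\theta$. By (a) and (c), applied to the indices $a,b,2s+1$, almost surely on $\mathcal E$ every pair $(p_a,q_b)$ satisfies the hypotheses of Lemma \ref{le:angle} with $d=\ang(U_{ab})$. We work at such an outcome.

Set
\[
p_+:=\min\big(\{p_a:p_a\ge0\}\cup\{1\}\big),\qquad
p_-:=\min\big(\{-p_a:p_a\le0\}\cup\{1\}\big),
\]
and define $q_\pm$ in the same way. Let $\alpha_\pm:=\arccos p_\pm$ and $\beta_\pm:=\arccos q_\pm$. Each of these four numbers is either $0$ or the angle of an entry of the indicated sign, and each is at most $\theta$. Lemma \ref{le:angle} therefore gives
\[
\alpha_++\beta_+,\ \ \alpha_-+\beta_-\ \le\ \theta+\delta,\qquad\quad
\alpha_++\beta_-,\ \ \alpha_-+\beta_+\ \le\ \pi-\theta+\delta .
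\]
Adding one inequality of each kind eliminates $\theta$:
\[
2\alpha_\pm+\beta_++\beta_-\le\pi+2\delta,\qquad 2\beta_\pm+\alpha_++\alpha_-\le\pi+2\delta .
\]
Multiplying the four angles by $\pi/(\pi+2\delta)$ moves each of them by at most $\delta$, and the new angles satisfy the hypotheses of Lemma \ref{le:trig}. Hence
\begin{equation}\label{eq:prod}
p_+p_-+q_+q_-\ge1-4\delta .
\end{equation}

By the definition of $p_\pm$, we have $(p_a-p_+)(p_a+p_-)\ge0$ for every $a$. Equivalently, $p_a^2\ge p_+p_-+(p_+-p_-)p_a$. The same holds for the $q_b$. Let $\bar p$ and $\bar q$ be the averages of the $p_a$ and of the $q_b$. Since $|p_+-p_-|\le1$ and $|q_+-q_-|\le1$, averaging and using \eqref{eq:prod} gives
\[
\frac1s\sum_ap_a^2+\frac1s\sum_bq_b^2+|\bar p|+|\bar q|\ge1-4\delta\qquad\text{almost surely on }\mathcal E .
\]
Now take expectations conditional on $\mathcal E$. By (b) with $j=2s$, the conditional means of $p_a^2$ and $q_b^2$ are at most $h^{-2}$, and those of $\bar p^{\,2}$ and $\bar q^{\,2}$ are at most $h^{-2}/s$. Thus
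\[
\frac2{h^2}+\frac2{h\sqrt s}\ge1-4\delta .
\]
Letting $s\to\infty$ and $\delta\to0$ proves \eqref{eq:claim}.

For the converse, let $\vA$ be the direct sum of two copies of the given equiangular tight frame. Every column has squared norm $n/m$. Since the Gram matrix is a projection, the common modulus $\omega$ of the inner products within one copy satisfies $(\frac m2-1)\omega^2=\frac nm(1-\frac nm)$. Any three columns include two from the same copy, so $\smin(\vA_S)^2\le n/m-\omega$. This is \eqref{eq:threeup}.

Finally, for every prime $q\equiv1\pmod4$, Paley \cite{Pal} constructed a symmetric matrix $C$ of order $q+1$ with zero diagonal, off-diagonal entries $\pm1$ and $CC^\top=q\I$. Then
\begin{equation}\label{eq:paley}
\tfrac12\big(\I_{q+1}+C/\sqrt q\big)
\end{equation}
is the Gram matrix of an equiangular tight frame in $\R^{(q+1)/2}$. So \eqref{eq:threeup} holds for $m=2n=2(q+1)$, and $c_3^\R\ge\sqrt2$.
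\end{proof}

\begin{proof}[Proof of Corollary \ref{co:mantel}]
Otherwise there are counterexamples with $\|M\|=1$ and $\tr M\to\infty$. Lemma \ref{le:limit} turns them into a real $(3,\sqrt2+\epsilon)$-array, contrary to \eqref{eq:claim}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:bip}]
Let $\kappa:=\mathbb P(Z_{12}\in\Omega)$. For $a\le N<b\le2N$, join $a$ to $b$ if $Z_{ab}\in\Omega$. This bipartite graph has $\kappa N^2$ edges on average, so it has at least that many with positive probability. By the K\H{o}v\'ari--S\'os--Tur\'an theorem \cite{KST}, a bipartite graph with parts of size $N$ and no $K_{s,s}$ has $O_s(N^{2-1/s})$ edges. For large $N$, our graph therefore contains a $K_{s,s}$ with positive probability. There are finitely many positions for it, and by (a) they are equally likely.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:angle}]
Note that $\theta\le\pi-\theta$. If $\alpha=0$ or $\beta=0$, both assertions are immediate. Otherwise $|p|=\cos\alpha$ and $|q|=\cos\beta$. Put $\gamma:=d$ if $pq\ge0$, and $\gamma:=\pi-d$ if $pq<0$. The leading $2\times2$ block is positive definite, so the determinant is nonpositive. The determinant equals
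\[
1-\cos^2\alpha-\cos^2\beta-\cos^2\gamma+2\cos\alpha\cos\beta\cos\gamma
=\big(\cos(\alpha-\beta)-\cos\gamma\big)\big(\cos\gamma-\cos(\alpha+\beta)\big).
\]
Hence $\gamma\ge\alpha+\beta$ or $\gamma\le|\alpha-\beta|$. In the first case, $\alpha+\beta\le\theta$ if $pq\ge0$, and $\alpha+\beta\le\pi-\theta+\delta$ if $pq<0$. In the second case, $|\alpha-\beta|\ge d>\theta-\delta$. Since $\alpha,\beta\le\theta$, the smaller angle is less than $\delta$, and so $\alpha+\beta\le\theta+\delta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:trig}]
Put
\[
a=\frac{\alpha_++\alpha_-}2,\quad a'=\frac{|\alpha_+-\alpha_-|}2,\quad
b=\frac{\beta_++\beta_-}2,\quad b'=\frac{|\beta_+-\beta_-|}2,\quad c=\frac\pi2-a-b .
\]
The hypotheses say that $a'\le c$ and $b'\le c$. Also $a'\le a$ and $b'\le b$. So the larger of $a',b'$ is at most $c$, and the smaller is at most $\min\{a,b,c\}$. Let $x,y,z$ be the sines of $a,b,c$. Since $a,b,c$ are nonnegative with sum $\pi/2$, we have $x^2+y^2+z^2+2xyz=1$ and $\max\{x,y,z\}\ge1/2$. Therefore
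\[
\sin^2a'+\sin^2b'\le z^2+\min\{x,y,z\}^2\le z^2+2xyz=1-x^2-y^2 .
\]
It follows that
\[
\cos\alpha_+\cos\alpha_-+\cos\beta_+\cos\beta_-=(1-x^2-\sin^2a')+(1-y^2-\sin^2b')\ge1 .\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{th:strict}}

In this section $Z$ is a $(k,h)$-array over $\F$, and $p_j(x):=\det(x\I_j+Z^{(j)})$. The next two lemmas adapt the interlacing argument of \cite{MSS} to arrays. Their purpose is to start that argument from an arbitrary block $Z^{(j)}$. We prove them after the theorem.

\begin{lemma}\label{le:border}
Condition on $Z^{(j)}$, and let $\xi_1,\dots,\xi_j$ be the roots of $p_j$. There are random variables $W_l\ge0$, of conditional mean at most $1$, such that
\[
p_{j+1}=Tp_j+\sum_{l=1}^j(1-W_l)\,\frac{p_j}{x-\xi_l}.
\]
\end{lemma}

\begin{lemma}\label{le:extend}
For $1\le j\le k$, the polynomial $T^{k-j}p_j$ almost surely has a root in $[h,\infty)$.
\end{lemma}

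\begin{proof}[Proof of Theorem \ref{th:strict}]
Since $\tau_\C\le\tau_\R$, we have $c_k^\R\le c_k^\C$. As $p_1=x=H_1$, Lemma \ref{le:extend} with $j=1$ shows that every $(k,h)$-array has $h\le h_k$. Hence $c_k^\C\le h_k$ by Lemma \ref{le:frames}.

We next treat the cases of equality. The projection \eqref{eq:paley} has $m=2n=q+1$ and $\nu=m/4$. Each of its $2\times2$ principal submatrices has least eigenvalue $\frac12-\frac1{2\sqrt q}$. Thus $c_2^\R\ge1=h_2$. For primes $q\equiv3\pmod4$, Paley's matrix $C$ is skew-symmetric, and $\frac12(\I_{q+1}+\mathrm iC/\sqrt q)$ is a complex projection of rank $(q+1)/2$. Every $3\times3$ principal submatrix of $\mathrm iC$ has eigenvalues $0,\pm\sqrt3$. Thus $c_3^\C\ge\sqrt3=h_3$.

Now suppose that $c_k^\F=h_k$, and let $Z$ be a $(k,h_k)$-array over $\F$. We show by induction that
\begin{equation}\label{eq:rigid}
p_j=H_j\quad\text{almost surely, for }1\le j\le k .
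\end{equation}
Assume this for some $j<k$. The derivative $p_{j+1}'$ is the sum of the principal minors of order $j$ of $x\I+Z^{(j+1)}$. By (a), each of them equals $H_j$ almost surely. So $p_{j+1}'=(j+1)H_j=H_{j+1}'$, and
\[
p_{j+1}=H_{j+1}+\gamma
\]
for a random real number $\gamma$. If $\gamma>0$, then $T^{k-j-1}p_{j+1}=H_k+\gamma H_{k-j-1}$ is positive on $[h_k,\infty)$. Lemma \ref{le:extend} therefore forces $\gamma\le0$ almost surely. On the other hand, all roots of $p_j=H_j$ are less than $h_k$. Evaluating Lemma \ref{le:border} at $x=h_k$ then gives $\E\gamma\ge0$. So $\gamma=0$ almost surely, which proves \eqref{eq:rigid}.

Let $k\ge3$. We have $H_2=x^2-1$ and $H_3=x^3-3x$. Comparing constant terms in \eqref{eq:rigid} and using (a), we find that almost surely
\[
|Z_{ab}|=1\quad\text{and}\quad\operatorname{Re}(Z_{ab}Z_{bc}Z_{ca})=0
\]
for all distinct $a,b,c$. This is impossible over $\R$.

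Let $k\ge4$ and $\F=\C$. Conjugate $Z^{(4)}$ by a diagonal unitary matrix so that $Z_{12}=Z_{13}=Z_{14}=\mathrm i$. This preserves the triple products and the determinant. For distinct $a,b\in\{2,3,4\}$ we now have $Z_{ab}=Z_{1a}Z_{ab}Z_{b1}=\pm\mathrm i$. So $Z^{(4)}$ is $\mathrm i$ times a skew-symmetric integer matrix, and its determinant is the square of an integer Pfaffian. But $H_4=x^4-6x^2+3$, so \eqref{eq:rigid} gives $\det Z^{(4)}=3$. This contradiction completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:border}]
Take an orthonormal basis $\vv_1,\dots,\vv_j$ with $Z^{(j)}\vv_l=-\xi_l\vv_l$, and put $W_l:=|\vv_l^*\vu_j|^2$. Its conditional mean is at most $1$ by (b). The Schur complement formula gives
\[
p_{j+1}=xp_j-\sum_lW_l\,\frac{p_j}{x-\xi_l}.
\]
It remains to note that $p_j'=\sum_lp_j/(x-\xi_l)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:extend}]
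We use downward induction on $j$. The case $j=k$ is (c). Let $j<k$ and $r:=k-j-1$. Suppose that, with positive probability, all roots of $T^{r+1}p_j$ are less than $h$, and condition on such a block $Z^{(j)}$.

Put $f_l:=p_j/(x-\xi_l)$. Then $f_l$ interlaces $p_j$, and $p_j$ interlaces $Tp_j$. By Lemma \ref{le:T}, $T^rf_l$ interlaces $T^rp_j$, and $T^rp_j$ interlaces $T^{r+1}p_j$. All these polynomials are monic with every root less than $h$, so they are positive at $h$. Lemma \ref{le:border} gives
\[
\E\big[(T^rp_{j+1})(h)\mid Z^{(j)}\big]\ge(T^{r+1}p_j)(h)>0 .
\]
Thus $(T^rp_{j+1})(h)>0$ with positive conditional probability.

By Cauchy's interlacing theorem and Lemma \ref{le:T}, $T^rp_j$ interlaces $T^rp_{j+1}$. So the monic polynomial $T^rp_{j+1}$ has at most one root in $[h,\infty)$, counted with multiplicity, and it has none when it is positive at $h$. This contradicts the statement for $j+1$.
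\end{proof}

\section{Proof of Theorem \ref{th:large}}

We attach many columns to each vertex of a fixed graph. Two columns at one vertex already have a small singular value. Columns at $k$ distinct vertices span a large induced tree, which forces a small singular value as in the Alon--Boppana bound (see \cite[Section 5]{HLW}). The assignment of orthogonal sign vectors to the edges at a vertex is borrowed from Steiner equiangular tight frames \cite{FMT}.

Let $\ell\ge2$ be a power of $2$. Call a finite simple graph \emph{$(k,\ell)$-admissible} if it is regular of degree $\ell^3-\ell^2$, and every set of $k$ vertices has a subset that induces a tree of spectral radius at least $\ell$. The theorem follows from two lemmas, whose proofs close the section.

\begin{lemma}\label{le:lift}
If there is a $(k,\ell)$-admissible graph on $V$ vertices, then $c_k^\R\ge\sqrt{V/\ell}$.
\end{lemma}

\begin{lemma}\label{le:graph}
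Let $0<\delta<1/3$. There is a power of two $\ell\ge2$ such that, for all large $k$, a $(k,\ell)$-admissible graph on $V=\lfloor4(1-3\delta)k\ell\rfloor$ vertices exists.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:large}]
The two lemmas give $(c_k^\R)^2\ge4(1-3\delta)k-1$ for every $\delta\in(0,1/3)$ and all large $k$. This proves the first assertion. The second follows because $c_k^\R\le c_k^\C\le h_k<2\sqrt k$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:lift}]
Let $\J_s$ be the $s\times s$ all-ones matrix. For $N$ a power of $4$, let $Q_N$ be the Kronecker power of $2\I_4-\J_4$ of order $N$. It is symmetric, with entries $\pm1$, unit diagonal and $Q_N^2=N\I_N$. Put $R:=\ell^3$ and
\[
B:=\ell\,Q_{\ell^2}\otimes\J_\ell,\qquad P:=\ell^{-1}\,\I_{\ell^2}\otimes\J_\ell .
\]
Then $P$ is an orthogonal projection of rank $\ell^2$ on $\R^R$, and $B^2=R^2P$. In particular, $\ker B=\ker P$. This kernel has an orthogonal basis of $\ell^3-\ell^2$ vectors with entries $\pm1$: take the Kronecker products of the columns of $Q_{\ell^2}$ with the nonconstant columns of the Sylvester Hadamard matrix of order $\ell$.

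At each vertex $x$ of the graph, label this basis as $(\vf_{xy})_y$, where $y$ runs over the neighbours of $x$. Define a symmetric matrix $Y$ of order $VR$ by the blocks
\[
Y_{xy}:=\begin{cases}B&\text{if }x=y,\\ \vf_{xy}\vf_{yx}^\top&\text{if $x$ and $y$ are adjacent},\\ 0&\text{otherwise.}\end{cases}
\]
We have $B\vf_{xy}=0$, and $\vf_{yx}^\top\vf_{yz}=0$ for $x\ne z$. So the off-diagonal blocks of $Y^2$ vanish. Its diagonal blocks are
\[
B^2+R\sum_y\vf_{xy}\vf_{xy}^\top=R^2P+R^2(\I_R-P)=R^2\I_R .
\]
Hence
\[
G:=\frac12\left(\I+\frac{Y\otimes Q_N}{R\sqrt N}\right)
\]
is an orthogonal projection of order $m=VRN$ and rank
\[
n=\tr G=\frac m2+\frac{\ell V\sqrt N}2 .
\]
Write $G=\vA^\top\vA$ with $\vA\in\R^{n\times m}$ and $\vA\vA^\top=\I_n$. As $N\to\infty$, we have $n/m\to1/2$ and $\nu\to\infty$. We may therefore assume that $n\ge k$.

Every index of $Y\otimes Q_N$ lies over a vertex of the graph. The diagonal entries equal $\ell$. An off-diagonal entry is $\pm\ell$ if its two indices lie over the same vertex, $\pm1$ if they lie over adjacent vertices, and $0$ otherwise.

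Consider any $k$ indices. If two of them lie over the same vertex, they give a singular $2\times2$ principal submatrix. If not, admissibility provides a principal submatrix $\ell\I+\Sigma$, where $\Sigma$ is a signed adjacency matrix of a tree of spectral radius at least $\ell$. On a tree, conjugation by a diagonal sign matrix can make every edge negative. So the least eigenvalue of $\Sigma$ is at most $-\ell$.

Thus no $k\times k$ principal submatrix of $G-\frac12\I$ is positive definite, and $\tau_\R(m,n,k)\le1/2$. Since $\nu\le m/4$,
\[
\frac{n-m\,\tau_\R(m,n,k)}{\sqrt\nu}\ge\frac{\ell V\sqrt N}{\sqrt{VRN}}=\sqrt{\frac V\ell}.
\]
Letting $N\to\infty$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:graph}]
Put
\[
D:=\ell^3-\ell^2,\qquad d:=\frac{\ell(\ell-1)}{4(1-3\delta)},\qquad b:=\frac{\ell^2}4+1,
\]
and note that $Dk/V\ge d$. Since $1-2\delta>1-3\delta$, we can fix $\ell$ so large that
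\begin{equation}\label{eq:ell}
(1-2\delta)d-3\ell^{3/2}/\sqrt\delta>b .
\end{equation}
Since $2\sqrt b>\ell$, we can then fix an integer $t$ with $2\sqrt b\,\cos\frac\pi{t+2}\ge\ell$.

Consider a uniformly random simple $D$-regular graph on $V$ vertices, where $D\geq4$ is fixed and even, and $V\to\infty$. By Friedman's theorem \cite{Fri}, with probability tending to $1$ all its eigenvalues except the largest have modulus at most $2\sqrt{D-1}+1\le3\ell^{3/2}$. By a theorem of Bollob\'as \cite{Bol}, the probability that its girth exceeds $2t+1$ tends to a positive limit. So for all large $k$ there is a graph with both properties. We show that it is admissible.

Let $S$ be a set of $k\ge1/\delta$ vertices. Repeatedly delete from $S$ a vertex that has at most $b$ neighbours among the remaining vertices. Suppose that this empties $S$. Let $S_1$ consist of the first $\lceil\delta k\rceil$ deleted vertices, and let $S_2:=S\setminus S_1$, so that $\#S_2\ge(1-2\delta)k$. Each vertex of $S_1$ has at most $b$ neighbours in $S_2$. However, by the expander mixing lemma \cite[Lemma 2.5]{HLW} and \eqref{eq:ell}, the number of edges between $S_1$ and $S_2$ is at least
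\[
\frac{D\,\#S_1\,\#S_2}V-3\ell^{3/2}\sqrt{\#S_1\,\#S_2}
\ \ge\ \#S_1\left((1-2\delta)d-\frac{3\ell^{3/2}}{\sqrt\delta}\right)>b\,\#S_1 .
\]
This is a contradiction. So some nonempty subset of $S$ induces a graph of minimum degree at least $b+1$.

The girth exceeds $2t+1$, so a ball of radius $t$ in that graph induces a tree. It contains, as an induced subgraph, the rooted tree of depth $t$ in which every vertex above the last level has $b$ children. On functions that are constant on each level, the adjacency operator of this rooted tree is unitarily equivalent to $\sqrt b$ times that of a path with $t+1$ vertices. Its spectral radius is therefore at least $2\sqrt b\,\cos\frac\pi{t+2}\ge\ell$.
\end{proof}

\end{document}
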